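# Variance Reduction Is Statistically Optimal for Non-Convex Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced meta-learning uses each task briefly and then discards it. After $n$ tasks, its squared meta-gradient norm is of order $n^{-2/3}$. Existing optimality results for this rate restrict the learner to local gradient queries. A real meta-learner has no such restriction: it holds the data of each task, and so knows the task's entire loss function. In this paper, we show that this knowledge does not improve the dimension-free rate. For Lipschitz, mean-squared smooth losses, every estimator needs $\tilde\Omega(\epsilon^{-3})$ tasks to find an $\epsilon$-stationary point of the population objective, even with unlimited memory and computation. If only the population objective is smooth, it needs $\tilde\Omega(\epsilon^{-4})$ tasks. These bounds match one-pass variance reduction and one-pass SGD up to logarithmic factors, and thus determine the statistical sample complexity of non-convex stationarity in both settings. The proof constructs a statistical model in which progress destroys the usefulness of the tasks that produced it.

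## 1. Introduction

Meta-learning extracts knowledge from a collection of tasks in order to learn new tasks quickly. Gradient-based methods such as MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) store this knowledge in a shared parameter. Their objectives are non-convex, so the usual goal is a point at which the gradient, averaged over the task distribution, is small. The number of tasks needed for this is a basic measure of cost, since more computation does not produce new tasks.

Variance reduction lowers this cost. Yang & Kwok (2022) applied the STORM estimator (Cutkosky & Orabona, 2019) to the outer loop of meta-learning. For a smooth meta-objective, this improves the squared gradient norm after $n$ tasks from order $n^{-1/2}$ to order $n^{-2/3}$. Their design keeps no task-specific state, so a task is forgotten once its update has been applied.

It is natural to ask how much is lost by forgetting. The standard evidence that nothing is lost is the lower bound of Arjevani et al. (2023). However, that bound counts oracle calls, and it depends on hiding parts of each sampled function from local queries. It does not apply to a learner that sees the sampled functions in full. Such a learner can minimize the empirical objective globally, enumerate its stationary points, or perform exact Bayesian inference. To our knowledge, the best lower bounds against it come from mean estimation and convex problems, and are of order $\epsilon^{-2}$ up to logarithms (Foster et al., 2019). They leave open whether the rate $n^{-1}$ is attainable in every dimension.

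In this paper, we show that it is not. The one-pass rates are statistical limits, and hold for every estimator. Table 1 gives the results in terms of the Lipschitz constant $G$, smoothness constant $M$ and initial gap $\Delta$.

*Table 1.* Number of tasks needed for an $\epsilon$-stationary point in unrestricted dimension. Here $H=M\Delta/\epsilon^2$ and $R=G/\epsilon$. The parameter ranges are in Theorem 3.9.

| smoothness | lower bound for all estimators (this paper) | known one-pass upper bound |
|---|---|---|
| population | $\tilde\Omega(HR^2)$ | $O(HR^2)$ |
| mean-squared | $\tilde\Omega(HR)$ | $O(HR)$ |
| per-task | $\tilde\Omega(H)$ | $O(HR)$ |

The contributions are: (i) we determine, up to logarithmic factors, the dimension-free sample complexity of non-convex stationarity under population and mean-squared smoothness; (ii) we show that $\tilde\Omega(M\Delta/\epsilon^2)$ tasks are needed even when every task is smooth and all task gradients agree to within $\tilde O(\epsilon)$; and (iii) we derive lower bounds for the Reptile update and for non-smooth stationarity.

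## 2. Related works

### 2.1. Meta-learning

Let $f(\boldsymbol w)$ be the validation loss of a task after adaptation from the meta-parameter $\boldsymbol w$. With task distribution $\mathcal P$, the objective is

$$F(\boldsymbol w)=\mathbb E_{f\sim\mathcal P}\,f(\boldsymbol w). \tag{1}$$

Bilevel variance reduction methods can maintain estimates for each task (Hu et al., 2023), whereas the method of Yang & Kwok (2022) avoids this. Their analysis treats the Reptile direction as the gradient of an implicit loss. Such a loss need not exist (Charles & Rush, 2021). We therefore state the main results for (1), and treat the Reptile direction separately. Recent lower bounds for bilevel optimization, such as that of Pan & Yang (2026), count local oracle calls.

### 2.2. Variance Reduction and Lower Bounds

In the notation of Table 1, with $R\ge1$, SGD finds an $\epsilon$-stationary point from $O(HR^2)$ samples (Ghadimi & Lan, 2013). Under mean-squared smoothness, variance reduction needs $O(HR+R^2)$ samples (Fang et al., 2018; Li et al., 2021). Arjevani et al. (2023) prove matching bounds on oracle calls under bounded variance. Lower bounds that permit sample reuse, such as that of Chen et al. (2026), still charge for local calls.

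Foster et al. (2019) distinguish this model from the *global oracle*, which returns a whole sampled function. They determine the complexity of both models for convex objectives, up to logarithms. Our results concern the global oracle for non-convex objectives. Uniform convergence of gradients gives upper bounds in this model, but they grow with the dimension (Mei et al., 2018). Overfitting results for multi-pass SGD (Vansover-Hager et al., 2025) concern one particular algorithm.

### 2.3. Techniques

Our construction borrows several ideas. The fingerprinting lemma shows that an accurate estimate must correlate with some of its samples (Dwork et al., 2015). Lower bounds in adaptive data analysis use this to eliminate samples successively (Hardt & Ullman, 2014; Steinke & Ullman, 2015). There, an interactive adversary chooses each query. Here, the losses are fixed in advance and are fully visible.

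We implement elimination by testing an averaged observable on many tensor copies of a vector, as in quantum state estimation (e.g., Aaronson, 2018). We also use square-root weights as in the tree embedding of Bourgain (1986), the smoothing of Lasry & Lions (1986), and orthogonal blocks as in the finite-sum lower bound of Fang et al. (2018).

## 3. Task Complexity of Meta-Learning

A *learner* is any measurable, possibly randomized, map from $n$ independent functions $f_1,\dots,f_n\sim\mathcal P$ to a point $\hat{\boldsymbol w}$. It receives the functions in full. We consider task distributions that satisfy the following assumptions.

**Assumption 3.1.** Every $f$ is differentiable and $G$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 3.2.** One of the following holds for all $\boldsymbol w,\boldsymbol w'$:

- (S1) *Population smoothness:* $\|\nabla F(\boldsymbol w)-\nabla F(\boldsymbol w')\|\le M\|\boldsymbol w-\boldsymbol w'\|$.
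- (S2) *Mean-squared smoothness:* $\mathbb E\|\nabla f(\boldsymbol w)-\nabla f(\boldsymbol w')\|^2\le M^2\|\boldsymbol w-\boldsymbol w'\|^2$.
- (S3) *Per-task smoothness:* $\|\nabla f(\boldsymbol w)-\nabla f(\boldsymbol w')\|\le M\|\boldsymbol w-\boldsymbol w'\|$ for every $f$.

### 3.1. Proposed Construction

We first describe the idea. Let $u$ be a hidden Gaussian vector of high dimension, and suppose that $k$ tasks hold noisy copies $e_i=u+\eta v_i$. The posterior mean of $u$ is $\sum_i e_i/(k+\eta^2)$. Because of this shrinkage, a learner that wants $\langle z,u\rangle=\frac12$ must make $\langle z,e_i\rangle$ slightly larger than $\frac12$ for some $i$.

We now let $z$ select the next hidden vector. Task $i$ is told about that vector only if $\langle z,e_i\rangle$ is very close to $\frac12$. Solving the first equation therefore costs one task, solving the next costs another, and so on. Each task applies this rule using only its own data, so inspecting the rule reveals nothing further. Finally, we build losses whose average is stationary only where the equations have been solved.

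**Parameters.** Let $T$ be an integer larger than a sufficiently large absolute constant, and let $\lambda=\ln T$. Set

$$\eta=T^{-3},\quad \gamma=T^{-9},\quad m=T^{20},\quad \beta=T^{-24},\quad \omega=\beta^{T+1},$$

$$N=T\ln(1/\beta),\quad c=\lambda^{-11},\quad \delta=\lambda^{-28},\quad \zeta_t=2\gamma(T+1-t).$$

**Labels.** A *label* is a tuple $z=(z_1,\dots,z_T)$, with $z_t$ in the unit ball of $\mathbb R^{p_t}$. The labels form a convex set $\mathcal K$, which we equip with the norm $\|z\|_*^2=\sum_t\beta^{2t}\|z_t\|^2$. Its diameter is at most $4\beta$. Define unit vectors recursively by

$$\Psi_1=1,\qquad Y_t=\tfrac1{\sqrt3}\Big(\Psi_t,\ z_t,\ \sqrt{2-\|z_t\|^2}\Big),\qquad \Psi_{t+1}=\Psi_t\otimes Y_t^{\otimes m}.$$

Thus $\Psi_t=\bigotimes_{s<t}Y_s^{\otimes m}$ depends only on $z_1,\dots,z_{t-1}$. Its dimension $q_t$ depends only on $m$ and $p_1,\dots,p_{t-1}$.

**Secrets.** Let $U_t$ and $V_t$ be independent $p_t\times q_t$ matrices with i.i.d. $\mathcal N(0,1/p_t)$ entries. The *secret* $U=(U_t)_t$ is shared by all tasks, and each task has its own $V=(V_t)_t$. Choose $p_1,p_2,\dots$ in turn, so large that each of the following fails with probability at most $\eta/T$:

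- all singular values of $U_t$ lie in $[0.95,1.05]$;
- $\|V_t\|\le2$;
- a $\mathcal N(0,1/p_t)$ variable has absolute value at most $\omega$.

The secret is *regular* if the first property holds for all $t$. A task is *regular* if the second does. A label is *correct* if

$$\big|\langle z_t,U_t\Psi_t(z)\rangle-\tfrac12\big|\le\gamma\qquad\text{for all }t\le T-1.$$

**Losses.** Let $\Phi$ be the Gaussian feature map, with $\langle\Phi(y),\Phi(y')\rangle=\exp(-\|y-y'\|_*^2)$. Fix a smooth nondecreasing function $a$ with $a(u)=0$ for $u\le0$ and $a(u)=\sqrt u$ for $u\ge1$. A *node* is a pair $v=(z,\tau)\in\mathcal K\times[2,N]$, and $\tau$ is its *depth*. Its embedding is the square-integrable function

$$X_v(s)=a(\tau-s)\,\Phi(e^sz),\qquad s\in[0,N].$$

A node of depth $\tau$ thus resolves its label at scale $e^{-\tau}$.

The embeddings form a compact subset of a Hilbert space. Hence there is a finite-rank orthogonal projection $P$ with $\|PX_v-X_v\|\le\delta$ for all $v$. We identify its range with $\mathbb R^d$. For a nonempty compact $Z\subseteq\mathcal K$, define

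$$f_Z(x)=\max_{y\in\mathbb R^d}\Big\{\min_{v=(z,\tau)\in Z\times[2,N]}\Big[\sqrt{1+\|y-PX_v\|^2}-c\tau\Big]-\frac{\|y-x\|^2}{2\delta}\Big\}. \tag{2}$$

This loss attracts $x$ to the nodes with labels in $Z$, and rewards depth. Algorithm 1 defines the task distribution $\mathcal P_U$. We write $F_U$ for its mean loss.

**Algorithm 1** Sampling a task from $\mathcal P_U$.

1. Draw $V$, and set $\Pi_1=1$.
2. **for** $t=1$ **to** $T$ **do**
3. &emsp; if $t>1$, set $\Pi_t=\bigotimes_{s<t}\mathbf 1\big[\,|\bar O_s-\tfrac12|\le\zeta_t\big]$, a tensor product of spectral projectors
4. &emsp; $E_t=U_t+\eta V_t$ and $B_t=E_t\Pi_t$
5. &emsp; define the symmetric operator $O_t(\psi,y,r)=\frac32(B_t^\top y,\ B_t\psi,\ 0)$
6. &emsp; $\bar O_t=\frac1m\sum_{j=1}^m I^{\otimes(j-1)}\otimes O_t\otimes I^{\otimes(m-j)}$
7. **end for**
8. Let $g_t(z)=\langle z_t,B_t\Psi_t(z)\rangle$ and $Z=\{z\in\mathcal K: g_t(z)=\frac12\text{ for all }t\}$.
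9. **return** $f_Z$, using $Z=\{0\}$ if the set in step 8 is empty.

Note that $\Pi_t$ is determined by $B_1,\dots,B_{t-1}$, and that the loss is determined by $(B_t)_t$. In the analysis we give these matrices to the learner.

### 3.2. Theoretical Analysis

Section 3.2.1 shows that a learner with few tasks cannot find a correct label. Section 3.2.2 shows that every approximate stationary point encodes one. Section 3.2.3 derives the lower bounds. Proofs are collected in Appendix A.

#### 3.2.1. Information in a Sample of Tasks

Fix a task and a label $z$. Let $\mathrm{dev}_t=\max_{s<t}|g_s(z)-\frac12|$, with $\mathrm{dev}_1=0$. The task is *alive* at stage $t$ if $\mathrm{dev}_t\le\zeta_t-\gamma$, and *dead* if $\mathrm{dev}_t\ge\zeta_t+\gamma$. Since $\zeta_t-\gamma=\zeta_{t+1}+\gamma$, a task that is not alive at some stage is dead at all later stages.

**Proposition 3.3.** *Let the secret and the task be regular. If the task is alive at stage $t$, then $\|\Pi_t\Psi_t-\Psi_t\|\le\omega$. If it is dead, then $\|\Pi_t\Psi_t\|\le\omega$.*

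A dead task thus carries almost no information about $U_t\Psi_t$. Together with posterior shrinkage, this gives the following.

**Proposition 3.4.** *Draw $U$, and then draw $T-2$ tasks from $\mathcal P_U$. Any label computed from their matrices $(B_t)_t$ and independent randomness is correct with probability at most $T^{-2}$.*

#### 3.2.2. Stationary Points of the Population Loss

Although each task has its own set $Z$, most tasks agree near any label that is fixed in advance. Call a task *typical at* $z^\circ$ if it is regular and $|\langle z_t^\circ,V_t\Psi_t(z^\circ)\rangle|\le\omega$ for all $t$. For each $z^\circ$, a fresh task is typical with probability at least $1-2\eta$.

**Proposition 3.5.** *Let $U$ be regular, $z^\circ\in\mathcal K$ and $\varrho\ge\beta^T$. Let $\mathcal S$ be the set of labels within distance $\varrho$ of $z^\circ$ that belong to the set $Z$ of some task typical at $z^\circ$.*

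*(i) Every point of $\operatorname{conv}\mathcal S$ is within distance $\varrho/T$ of the set $Z$ of every task typical at $z^\circ$.*

*(ii) If $\mathcal S\neq\emptyset$ and $\varrho\le3\beta^T$, every label within distance $\varrho$ of $z^\circ$ is correct.*

Part (i) says that the label sets are nearly convex at every relevant scale. This is what rules out spurious stationary points.

Given $x$, write $\rho_v=\sqrt{1+\|x-X_v\|^2}$. A node is *active* for a task if it minimizes $\rho_v-c\tau$ over $Z\times[2,N]$ up to an additive error $4\delta$.

**Proposition 3.6.** *Every $f_Z$ is $1$-Lipschitz and $\delta^{-1}$-smooth, and $f_Z(0)-\inf f_Z\le T$. Moreover, $\nabla f_Z(x)$ is within $2\delta$ of a finite convex combination of the vectors $(x-X_v)/\rho_v$ with $v$ active.*

Let $\operatorname{dec}(x)$ be the label of a node whose embedding is nearest to $x$, with ties broken measurably. This map does not depend on $U$.

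**Proposition 3.7.** *If $U$ is regular and $\|\nabla F_U(x)\|\le\delta$, then $\operatorname{dec}(x)$ is correct.*

#### 3.2.3. Lower Bounds

The secret is irregular with probability at most $\eta$. Applying Propositions 3.4 and 3.7 to the decoded output of a learner therefore gives:

**Theorem 3.8.** *For every learner that receives at most $T-2$ tasks from $\mathcal P_U$, the output $\hat x$ satisfies $\|\nabla F_U(\hat x)\|\le(\ln T)^{-28}$ with probability at most $1/100$. The probability includes the draw of $U$.*

Rescaling this instance and taking independent copies yields the main result.

**Theorem 3.9.** *There is an absolute constant $C_0$ with the following property. Let $H=M\Delta/\epsilon^2\ge C_0$, $\Lambda=(\ln H)^{C_0}$ and $R=G/\epsilon\ge\Lambda$. Suppose that*

- *$n\le HR^2/\Lambda$, in case (S1);*
- *$n\le HR/\Lambda$ and $R\le H/\Lambda$, in case (S2);*
- *$n\le H/\Lambda$, in case (S3).*

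*Then there is a dimension, depending only on $H$, $R$ and the case, in which no learner with $n$ tasks succeeds. That is, for every such learner, some task distribution satisfies Assumption 3.1 and the stated case of Assumption 3.2, and gives*

$$\Pr\big[\|\nabla F(\hat{\boldsymbol w})\|>\epsilon\big]\ge0.95 .$$

By the upper bounds in Section 2.2, the sample complexities in cases (S1) and (S2) are therefore

$$\tilde\Theta\Big(\frac{M\Delta G^2}{\epsilon^4}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\frac{M\Delta G}{\epsilon^3}\Big).$$

For fixed $M,\Delta,G$, the minimax squared gradient norms are $\tilde\Theta(n^{-1/2})$ and $\tilde\Theta(n^{-2/3})$, respectively. The same bounds apply to data sampling within one task, by reading each $f$ as the loss on one example.

Case (S3) also applies to Reptile. With $K$ inner steps of size $\alpha$, its direction is $\frac1K\sum_{k<K}\nabla f(\boldsymbol u_k)$, where $\boldsymbol u_0=\boldsymbol w$ and $\boldsymbol u_{k+1}=\boldsymbol u_k-\alpha\nabla f(\boldsymbol u_k)$.

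**Corollary 3.10.** *Let $H\ge C_0$, $\alpha KM\le1/(2\Lambda)$ and $n\le H/\Lambda$. For every learner there is a distribution of $M$-smooth tasks, with gap at most $\Delta$ and pairwise gradient differences at most $2\Lambda\epsilon$ everywhere, such that the expected Reptile direction at $\hat{\boldsymbol w}$ has norm greater than $\epsilon/2$ with probability at least $0.95$.*

In this instance, polylogarithmically many tasks suffice to estimate the gradient at any fixed point. Finding a stationary point still takes nearly as many tasks as gradient descent takes steps in the worst case.

Finally, call $\boldsymbol w$ an $(r,\epsilon)$-*Goldstein point* if some convex combination of gradients of $F$ within distance $r$ of $\boldsymbol w$ has norm at most $\epsilon$.

**Corollary 3.11.** *Let $H=\Delta/(4r\epsilon)\ge C_0$ and $G\ge2\epsilon(\ln H)^{C_0}$. Under Assumption 3.1, every learner needs $\tilde\Omega(G^2\Delta/(r\epsilon^3))$ tasks to find an $(r,\epsilon)$-Goldstein point with probability above $0.05$.*

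This matches the one-pass upper bound of Cutkosky et al. (2023).

**Remark 3.12.** The dimension of our instances is finite but far more than polynomial in $n$, and we have not optimized $C_0$. The results exclude better dimension-free guarantees. They do not exclude gains from task reuse in moderate dimension. In case (S3), the bounds match only when $R$ is polylogarithmic.

## 4. Conclusion

In this paper, we showed that one-pass variance reduction uses a statistically optimal number of tasks under mean-squared smoothness, and that one-pass SGD does so under population smoothness. Storing the tasks and processing them without any computational limit improves these dimension-free rates by at most logarithmic factors. Two questions remain open: whether the lower bounds for arbitrary estimators hold in polynomial dimension, and whether per-task smoothness permits a faster statistical rate when the tasks are very dissimilar.

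## References

Aaronson, S. Shadow tomography of quantum states. In *Symposium on Theory of Computing*, 2018.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

Bourgain, J. The metrical interpretation of superreflexivity in Banach spaces. *Israel Journal of Mathematics*, 56, 1986.

Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.

Chen, Q., Wu, W., Zhang, H., Zhang, C., Zheng, C., Fang, C., Li, H., and Lin, Z. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. In *Advances in Neural Information Processing Systems*, 2019.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *International Conference on Machine Learning*, 2023.

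Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. In *Symposium on Foundations of Computer Science*, 2015.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Advances in Neural Information Processing Systems*, 2018.

Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. In *International Conference on Machine Learning*, 2017.

Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. In *Conference on Learning Theory*, 2019.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Hardt, M. and Ullman, J. Preventing false discovery in interactive data analysis is hard. In *Symposium on Foundations of Computer Science*, 2014.

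Hu, Q., Qiu, Z.-H., Guo, Z., Zhang, L., and Yang, T. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. In *International Conference on Machine Learning*, 2023.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *International Conference on Machine Learning*, 2021.

Mei, S., Bai, Y., and Montanari, A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.

Nichol, A., Achiam, J., and Schulman, J. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

Pan, L. and Yang, J. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

Steinke, T. and Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. In *Conference on Learning Theory*, 2015.

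Vansover-Hager, S., Koren, T., and Livni, R. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

Yang, H. and Kwok, J. T. Efficient variance reduction for meta-learning. In *International Conference on Machine Learning*, 2022.

## A. Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line. We use without comment that $T$, and hence $\lambda$, is sufficiently large.

### A.1. Proof of Proposition 3.3

By regularity, the singular values of $E_s$ lie in $[0.9,1.1]$. Hence $\|B_s\|\le1.1$ and $\|O_s\|\le2$. Direct computation gives $\langle Y_s,O_sY_s\rangle=g_s(z)$.

Expand the unit vector $Y_s$ in an eigenbasis of $O_s$. The squared coefficients define a distribution on the eigenvalues, supported in $[-2,2]$ and with mean $g_s(z)$. The operator $\bar O_s$ is diagonal in the product basis. Therefore

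$$\pi_s:=\big\|\mathbf 1\big[|\bar O_s-\tfrac12|\le\zeta_t\big]\,Y_s^{\otimes m}\big\|^2$$

is the probability that the mean of $m$ independent draws lies within $\zeta_t$ of $\frac12$. By Hoeffding's inequality, this mean differs from $g_s(z)$ by $\gamma$ or more with probability at most

$$2e^{-m\gamma^2/8}=2e^{-T^2/8}\le\omega^2/T.$$

We have $\|\Pi_t\Psi_t\|^2=\prod_{s<t}\pi_s$. If the task is alive, every $\pi_s$ is at least $1-\omega^2/T$, so $\|\Psi_t-\Pi_t\Psi_t\|^2=1-\prod_s\pi_s\le\omega^2$. If it is dead, some $\pi_s$ is at most $\omega^2$. $\square$

### A.2. Proof of Proposition 3.4

Let $n=T-2$, and index the tasks by $i$. We first compute the posterior.

Given the data of earlier stages, the projectors $\Pi_t^i$ are fixed, and $B_t^i=U_t\Pi_t^i+\eta V_t^i\Pi_t^i$ are linear Gaussian observations of $U_t$. The data of later stages depend on $U_t$ only through these observations. Thus, given all the data, $U_t$ has independent Gaussian rows with covariance at most $I/p_t$, and its mean $\hat U_t$ satisfies

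$$\hat U_t\Big(\eta^2I+\sum_i\Pi_t^i\Big)=\sum_iB_t^i. \tag{3}$$

Let $z$ be the computed label. Conditionally on the data and the learner's randomness, $\langle z_t,(U_t-\hat U_t)\Psi_t\rangle$ is a centered Gaussian with variance at most $1/p_t$. Hence, outside an event of probability at most $(n+2)\eta=T^{-2}$, the secret and all tasks are regular, and

$$|\langle z_t,(U_t-\hat U_t)\Psi_t\rangle|\le\omega\le\gamma\qquad\text{for all }t. \tag{4}$$

We show that $z$ is then not correct.

No task is dead at stage 1, and dead tasks remain dead. There are $n$ tasks and $T-1=n+1$ transitions between stages. So for some $t\le T-1$, no new task is dead at stage $t+1$. Let $k$ tasks be not dead at stage $t$. As they are not dead at stage $t+1$ either, they are alive at stage $t$ and satisfy $g_t^i(z)\le\frac12+2\gamma T$. By Proposition 3.3,

$$\Big\|\sum_i\Pi_t^i\Psi_t-k\Psi_t\Big\|\le n\omega,\qquad \sum_ig_t^i(z)\le k\big(\tfrac12+2\gamma T\big)+1.1n\omega.$$

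Equation (3) gives $\|\hat U_t\|\le1.1n/\eta^2$. Apply (3) to $\Psi_t$, take the inner product with $z_t$, and divide by $k+\eta^2$. Since $\eta^2\le k+\eta^2\le T$, we obtain

$$\langle z_t,\hat U_t\Psi_t\rangle\le\frac{k}{2(k+\eta^2)}+2\gamma T+\frac{3n^2\omega}{\eta^4}\le\frac12-\frac{T^{-7}}2+3T^{-8}<\frac12-2\gamma.$$

By (4), $\langle z_t,U_t\Psi_t\rangle<\frac12-\gamma$, so $z$ is not correct. $\square$

### A.3. Proof of Proposition 3.5

We first bound the effect of earlier stages on later ones.

**Lemma A.1.** *For all labels $z,z'$ and all $t$,*

$$\beta^t\|\Psi_t(z)-\Psi_t(z')\|\le\eta\max_{s<t}\beta^s\|z_s-z_s'\|.$$

*Proof.* The map $y\mapsto\sqrt{2-\|y\|^2}$ is $1$-Lipschitz on the unit ball, so $\|Y_t-Y_t'\|\le\|\Psi_t-\Psi_t'\|+\|z_t-z_t'\|$. Replacing one tensor factor at a time gives

$$\|\Psi_{t+1}-\Psi_{t+1}'\|\le(m+1)\big(\|\Psi_t-\Psi_t'\|+\|z_t-z_t'\|\big).$$

Since $2\beta(m+1)\le\eta\le1$, the claim follows by induction. $\square$

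For a task, define $\tilde g_t(z)=\langle z_t,E_t\Psi_t(z)\rangle$ and $\nu(z)=\max_t\beta^t|\tilde g_t(z)-\frac12|$.

**Lemma A.2.** *Let the secret and the task be regular. Then the set in step 8 of Algorithm 1 is nonempty, $\nu\le2\omega$ on $Z$, and every label $z$ is within distance $8\sqrt T(\nu(z)+2\omega)$ of $Z$.*

*Proof.* Suppose that $z'$ satisfies the first $t-1$ equations of step 8. The task is then alive at stage $t$, so

$$\|B_t\Psi_t(z')-E_t\Psi_t(z')\|\le1.1\omega,\qquad\|B_t\Psi_t(z')\|\ge0.8. \tag{5}$$

This proves the bound on $\nu$.

Given $z$, put $b=\nu(z)+2\omega$. We construct $z'\in Z$ one stage at a time, keeping $\beta^t\|z_t-z_t'\|\le8b$. At stage $t$, let $e=B_t\Psi_t(z')$ and $r=|\langle z_t,e\rangle-\frac12|$. By (5) and Lemma A.1, $\beta^tr\le b+8.8\eta b$.

If $\langle z_t,e\rangle<\frac12$, move $z_t$ along the segment toward $e/\|e\|$. A fraction at most $r/0.3$ of this segment, whose length is at most 2, reaches the hyperplane $\langle\cdot,e\rangle=\frac12$. Otherwise, move $z_t$ toward the origin, where a distance at most $2r$ suffices. The resulting $z_t'$ lies in the unit ball, and $\beta^t\|z_t-z_t'\|\le7(1+8.8\eta)b\le8b$. $\square$

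Now we prove the Proposition. Let $\Psi_t^\circ=\Psi_t(z^\circ)$, and define the linear functions $\ell_t(z)=\langle z_t,U_t\Psi_t^\circ\rangle$, which do not depend on the task. We have

$$\tilde g_t(z)-\ell_t(z)=\langle z_t,E_t(\Psi_t(z)-\Psi_t^\circ)\rangle+\eta\langle z_t^\circ,V_t\Psi_t^\circ\rangle+\eta\langle z_t-z_t^\circ,V_t\Psi_t^\circ\rangle.$$

For a typical task and $\|z-z^\circ\|_*\le\varrho$, Lemma A.1 gives

$$\beta^t|\tilde g_t(z)-\ell_t(z)|\le1.1\eta\varrho+\eta\omega+2\eta\varrho\le4\eta\varrho. \tag{6}$$

Since $2\omega\le\eta\varrho$, Lemma A.2 and (6) imply

$$\beta^t\big|\ell_t(z)-\tfrac12\big|\le5\eta\varrho\qquad\text{for all }z\in\mathcal S. \tag{7}$$

By linearity, (7) also holds on $\operatorname{conv}\mathcal S$. Applying (6) again, every typical task has $\nu\le9\eta\varrho$ on $\operatorname{conv}\mathcal S$. By Lemma A.2, the distance to its set $Z$ is at most $80\sqrt T\eta\varrho\le\varrho/T$. This proves (i).

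For (ii), take $z\in\mathcal S$ and a label $z'$ with $\|z'-z^\circ\|_*\le\varrho$. By (7) and Lemma A.1,

$$\beta^t\big|\langle z_t',U_t\Psi_t(z')\rangle-\tfrac12\big|\le1.05\eta\varrho+1.05\|z'-z\|_*+5\eta\varrho\le3\varrho.$$

For $t\le T-1$, the deviation from $\frac12$ is thus at most $9\beta\le\gamma$. $\square$

### A.4. Proof of Proposition 3.6

Let $\phi(y)$ be the inner minimum in (2). The map $y\mapsto\sqrt{1+\|y\|^2}$ and its gradient are both $1$-Lipschitz. Hence $-\phi$ is $1$-Lipschitz and $1$-weakly convex, and $-f_Z$ is its Moreau envelope with parameter $\delta\le\frac12$.

By the standard properties of this envelope, $f_Z$ has a $\delta^{-1}$-Lipschitz gradient. Moreover, $\nabla f_Z(x)=(y-x)/\delta$ at the unique maximizer $y$. The optimality condition for $y$ and Danskin's theorem express this gradient as a finite convex combination of the vectors

$$\frac{y-PX_v}{\sqrt{1+\|y-PX_v\|^2}},\qquad v\text{ attaining }\phi(y).$$

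Thus $\|\nabla f_Z\|\le1$ and $\|y-x\|\le\delta$.

For every node, $y-PX_v$ is within $2\delta$ of $x-X_v$. So each displayed vector is within $2\delta$ of $(x-X_v)/\rho_v$, and each node attaining $\phi(y)$ is active.

Finally, $f_Z\ge\phi\ge-cN$. Nodes of depth 2 have norm at most 2, so $f_Z(0)\le\phi(0)+\delta/2\le3$. The gap is therefore at most $3+cN=3+24T\lambda^{-10}\le T$. $\square$

### A.5. Proof of Proposition 3.7

We need the following geometric facts. Let $\dot X_v$ denote the derivative of $X_v$ with respect to depth. For nodes $v=(z,\tau)$ and $v'=(z',\tau')$, define

$$d_{\mathrm h}(v,v')=|\tau-\tau'|+\ln\big(1+e^{\max(\tau,\tau')}\|z-z'\|_*\big).$$

**Lemma A.3.** *Let $r=\|X_v-X_{v'}\|$.*

*(i) $d_{\mathrm h}(v,v')/\lambda\le r\le\lambda\,d_{\mathrm h}(v,v')$, and $\|\dot X_v\|\le\lambda$.*

*(ii) If $\tau\ge\tau'$, then $\langle X_v-X_{v'},\dot X_v\rangle\ge\lambda^{-3}\min(r,r^2)$.*

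*(iii) Fix $\tau^\circ\in[2,N]$. On $\tau\le\tau^\circ$, the second derivative of $X$ in the coordinates $(e^{\tau^\circ}z,\tau)$ has norm at most $\lambda$.*

*Proof.* Assume $h=\tau-\tau'\ge0$. Put $q=e^\tau\|z-z'\|_*\le e^\tau$ and $\ell=\ln(1+q)$, so that $d_{\mathrm h}=h+\ell$. Substitute $u=\tau-s$, and write $a=a(u)$, $\bar a=a(u-h)\le a$ and $k=\exp(-q^2e^{-2u})$. Then

$$r^2=\int_0^\tau(a^2+\bar a^2-2a\bar ak)\,du,\qquad I:=\langle X_v-X_{v'},\dot X_v\rangle=\int_0^\tau\dot a\,(a-\bar ak)\,du.$$

The first integrand equals $(\bar a-ak)^2+a^2(1-k^2)$. It is at least $(a-\bar a)^2$, and also at least $a^2(1-k)$. The second integrand is at least $\dot a(a-\bar a)$, and also at least $\dot aa(1-k)$. For $u\ge1$ we have $a^2=u$ and $\dot aa=\frac12$. We use four cases:

- If $h\le2$, then $a-\bar a\ge h/C$ on $[\frac32,2]$.
- If $h>2$, then $\bar a=0$ on $[1,h]$.
- If $q\le e^3$, then $1-k\ge q^2/C\ge\ell^2/C$ on $[1,2]$.
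- If $q>e^3$, then $1-k\ge\frac12$ on $[1,\ln q]$, whose length is at least $\ell/2$.

All these intervals lie in $[1,\tau]$. Integrating gives

$$r^2\ge\frac{h^2+\ell^2}{C},\qquad I\ge\frac{h+\min(\ell,\ell^2)}C\ge\frac{\min(d_{\mathrm h},d_{\mathrm h}^2)}{C}. \tag{8}$$

For the upper bounds, $\|\dot X_v\|^2=\int_0^\tau\dot a^2\,du\le C+\frac14\ln N\le C\lambda$. Also,

$$\|X_{(z,\tau)}-X_{(z',\tau)}\|^2\le2\int_0^\infty(1+u)\min(1,q^2e^{-2u})\,du\le C\ell^2.$$

Hence $r\le C\sqrt\lambda\,d_{\mathrm h}$. Together with (8), this proves (i) and (ii).

For (iii), the first two derivatives of $\Phi$ are bounded by absolute constants. So the squared norms of the second derivatives of $X$ are bounded by constant multiples of $\int\ddot a^2$, $\int\dot a^2e^{-2u}$ and $\int a^2e^{-4u}$ over $[0,\infty)$. These integrals are absolute constants. $\square$

Now fix $x$ with $\|\nabla F_U(x)\|\le\delta$. Let $\kappa=\lambda^{-4}$, so that $\kappa^2=\lambda^3c$.

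**Step 1: optimality in depth.** For a fixed label, the cost $\rho_v-c\tau$ has derivative $\langle X_v-x,\dot X_v\rangle/\rho_v-c$ in $\tau$. Its second derivative is at most $2\lambda^2$ in absolute value. At an active node, changing the depth by $\pm\sqrt\delta$ lowers the cost by at most $4\delta$. Since $5\lambda^2\sqrt\delta\le c/2$, Taylor's theorem gives, for every active node,

$$\tau\ge2+\sqrt\delta\ \Longrightarrow\ \langle X_v-x,\dot X_v\rangle\le2c\rho_v, \tag{9}$$

$$\tau\le N-1\ \Longrightarrow\ \langle X_v-x,\dot X_v\rangle\ge c/2\ \Longrightarrow\ \|X_v-x\|\ge c/(2\lambda). \tag{10}$$

Let $v^\circ=(z^\circ,\tau^\circ)$ be a deepest point in the closure of the set of nodes that are active for some task. Write $X^\circ=X_{v^\circ}$, and call a task typical if it is typical at $z^\circ$.

The mean of a bounded finite-dimensional random vector is a finite convex combination of its values. Apply this to $(\nabla f_Z(x),\mathbf 1[\text{the task is typical}])$, and then use Proposition 3.6. We obtain a finitely supported distribution on pairs consisting of a task and one of its active nodes. We call these pairs *atoms*. Atypical atoms have mass at most $2\eta\le\delta$, and

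$$\Big\|\mathbb E\,\frac{x-X_v}{\rho_v}\Big\|\le3\delta. \tag{11}$$

**Step 2: $x$ is close to the deepest node.** Put

$$r_v=\|X_v-X^\circ\|,\quad D=\|x-X^\circ\|,\quad W=\mathbb E[1/\rho_v]\le1,\quad A=\mathbb E[r_v/\rho_v].$$

By (11),

$$\Big\|\mathbb E\,\frac{X^\circ-X_v}{\rho_v}-W(X^\circ-x)\Big\|\le3\delta. \tag{12}$$

Hence $WD\le A+3\delta$, and $W\rho_{v^\circ}\le W(1+D)\le2+A$.

We claim that $A\le7\kappa$. If $\tau^\circ\le2+\sqrt\delta$, Lemma A.3(i) gives $r_v\le\lambda(\sqrt\delta+C\beta)\le\kappa$ for every atom, and the claim follows. Otherwise, (9) holds at $v^\circ$ by continuity. Take the inner product of the vector in (12) with $\dot X_{v^\circ}$. As $v^\circ$ is at least as deep as every atom, Lemma A.3(ii) gives

$$\mathbb E\,\frac{\min(r_v,r_v^2)}{\rho_v}\le\lambda^3\big(2c(2+A)+3\delta\lambda\big)\le\kappa^2(5+2A).$$

Since $r\le\kappa+\min(r,r^2)/\kappa$ for all $r\ge0$, we get $A\le\kappa+\kappa(5+2A)$. This proves the claim.

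Next, $\rho_v\le1+D+r_v$ implies $1\le W+WD+A\le W+15\kappa$. So $W\ge\frac12$ and $D\le16\kappa$. The typical atoms contribute at least $\frac12-\delta\ge\frac13$ to $W$. Therefore some typical atom $v_1=(z^{(1)},\tau_1)$ has $r_{v_1}\le3A\le21\kappa$.

**Step 3: all typical atoms are close to $x$.** Let $\varrho=e^{-\tau^\circ}\ge\beta^T$, and let $\mathcal S$ be as in Proposition 3.5. By Lemma A.3(i), a node within distance $C\kappa$ of $X^\circ$ has $d_{\mathrm h}(v,v^\circ)\le\frac12$. Consequently,

$$\|X_v-X^\circ\|\le C\kappa\ \Longrightarrow\ \|z-z^\circ\|_*\le\varrho\ \text{ and }\ |\tau-\tau^\circ|\le\tfrac12. \tag{13}$$

In particular, $z^{(1)}\in\mathcal S$. Since $\lambda/T\le\delta$, Proposition 3.5(i) and Lemma A.3(i) give the following property.

> (∗) For every $z\in\operatorname{conv}\mathcal S$ and $\tau\in[2,\tau^\circ]$, each typical task has a node of depth $\tau$, with label in its set $Z$, whose embedding is within $\delta$ of $X_{(z,\tau)}$.

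Compare any typical atom $v$ with the node of its own task that (∗) provides near $v_1$. That node is within $38\kappa$ of $x$. With $b=\|X_v-x\|$, activity of $v$ gives

$$\tfrac13\min(b,b^2)\le\rho_v-1\le C\kappa^2+c|\tau-\tau_1|+4\delta\le C\kappa^2+c\lambda b.$$

As $c\lambda\le\kappa^2$, it follows that $b\le C\kappa$. By (13), the labels of all typical atoms lie in $\mathcal S$.

**Step 4: the atoms have nearly maximal depth.** Let $\mathbb E'$ be the expectation over typical atoms, with masses reweighted in proportion to $1/\rho_v$. Removing the atypical atoms changes the vector in (11) by at most $\delta$, and the normalizing constant is at least $\frac13$. Hence $\|x-\mathbb E'X_v\|\le12\delta$. Put

$$\sigma^2=\mathbb E'\|X_v-x\|^2\le C\kappa^2,\qquad\bar v=(\bar z,\bar\tau)=\mathbb E'(z,\tau).$$

By (13), the distance between two typical atoms in the coordinates $(e^{\tau^\circ}z,\tau)$ is at most $C\,d_{\mathrm h}(v,v')\le C\lambda\|X_v-X_{v'}\|$. Their variance in these coordinates is thus at most $C\lambda^2\sigma^2$. Taylor's theorem at $\bar v$ and Lemma A.3(iii) give

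$$\|X_{\bar v}-\mathbb E'X_v\|\le C\lambda^3\sigma^2.$$

Since $\bar z\in\operatorname{conv}\mathcal S$, property (∗) provides each typical task with a node of depth $\bar\tau$ within $C\lambda^3\sigma^2+13\delta$ of $x$. Every typical atom therefore satisfies

$$1+\tfrac13\|X_v-x\|^2-c\tau\le1+\tfrac12\big(C\lambda^3\sigma^2+13\delta\big)^2-c\bar\tau+4\delta.$$

On taking $\mathbb E'$, the depth terms cancel, and $\sigma^2\le C\lambda^6\sigma^4+C\delta$. As $\lambda^6\sigma^2\le C\lambda^{-2}$, we conclude that $\sigma^2\le C\delta$. Thus some atom has

$$\|X_v-x\|\le C\lambda^{-14}<c/(2\lambda).$$

By (10), its depth exceeds $N-1$. Hence $\tau^\circ>N-1$, and $\varrho\le3\beta^T$.

Finally, a node nearest to $x$ is within $2D\le32\kappa$ of $X^\circ$. By (13), $\|\operatorname{dec}(x)-z^\circ\|_*\le\varrho$. Since $\mathcal S\ne\emptyset$, Proposition 3.5(ii) shows that $\operatorname{dec}(x)$ is correct. $\square$

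### A.6. Proof of Theorem 3.9

Let $\delta_0=(\ln H)^{-28}$. Let $j=0,\frac12,1$ in cases (S1), (S2), (S3), respectively. Take $k=\lfloor\delta_0^2R^2/2\rfloor$ in the first two cases, and $k=1$ in the third. Set

$$A=\frac{\sqrt2\,\epsilon}{\delta_0\sqrt k},\qquad s=\frac{k^jA}{M\delta_0},\qquad T=\Big\lfloor\frac{\delta_0^3H}{2k^j}\Big\rfloor.$$

For large $C_0$, the hypotheses ensure that $k\ge1$ and that $T$ is large enough for Theorem 3.8. Since $T\le H$, the constant $\delta=(\ln T)^{-28}$ is at least $\delta_0$.

Draw independent secrets $U^1,\dots,U^k$, and write $\boldsymbol w=(\boldsymbol w_1,\dots,\boldsymbol w_k)$ with blocks in $\mathbb R^d$. To sample a task, choose a block $b$ uniformly, draw $f_Z\sim\mathcal P_{U^b}$, and return

$$f(\boldsymbol w)=kAs\,f_Z(\boldsymbol w_b/s).$$

The population loss is $F(\boldsymbol w)=As\sum_bF_{U^b}(\boldsymbol w_b/s)$.

We check the assumptions using Proposition 3.6. Each $f$ has Lipschitz constant at most $kA=\sqrt{2k}\,\epsilon/\delta_0\le G$. The gap is at most

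$$kAsT=\frac{2k^j\epsilon^2T}{M\delta_0^3}\le\Delta.$$

With $L=A/(s\delta_0)$, the function $F$ is $L$-smooth and each $f$ is $kL$-smooth. Moreover,

$$\mathbb E\|\nabla f(\boldsymbol w)-\nabla f(\boldsymbol w')\|^2\le\frac1k\sum_bk^2L^2\|\boldsymbol w_b-\boldsymbol w_b'\|^2=kL^2\|\boldsymbol w-\boldsymbol w'\|^2.$$

Since $k^jL=M$, the required case of Assumption 3.2 holds for every choice of secrets.

Now let $n\le k(T-2)/100$. Call block $b$ *solved* if $\|\nabla F_{U^b}(\hat{\boldsymbol w}_b/s)\|\le\delta$. By Markov's inequality, block $b$ receives more than $T-2$ tasks with probability at most $1/100$. Otherwise, condition on the block assignments and on the tasks of the other blocks. These are independent of $U^b$ and of the noise in block $b$. By Theorem 3.8, the block is then solved with probability at most $1/100$.

The expected number of solved blocks is thus at most $k/50$. With probability at least $0.96$, fewer than $k/2$ blocks are solved, in which case

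$$\|\nabla F(\hat{\boldsymbol w})\|>A\delta_0\sqrt{k/2}=\epsilon.$$

This probability is an average over the secrets, so some fixed choice of secrets achieves it.

Finally, $k(T-2)/100$ is at least $\delta_0^5HR^2/C$, $\delta_0^4HR/C$ and $\delta_0^3H/C$ in the three cases. For large $C_0$, these exceed the stated bounds on $n$. $\square$

### A.7. Proof of Corollaries 3.10 and 3.11

For Corollary 3.10, apply case (S3) of Theorem 3.9 with $G=\Lambda\epsilon$. Two task gradients differ by at most $2G$. The inner iterates satisfy $\|\boldsymbol u_k-\boldsymbol w\|\le K\alpha G$. So the Reptile direction of each task is within $MK\alpha G\le\epsilon/2$ of its gradient. The expected direction therefore has norm greater than $\epsilon/2$ whenever $\|\nabla F\|>\epsilon$.

For Corollary 3.11, if $F$ is $(\epsilon/r)$-smooth, every $(r,\epsilon)$-Goldstein point satisfies $\|\nabla F\|\le2\epsilon$. Apply case (S1) of Theorem 3.9 with $M=\epsilon/r$ and accuracy $2\epsilon$. $\square$
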